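\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{condition}[theorem]{Condition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\T}{\widehat{T}}
\newcommand{\Ch}{\widehat{C}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{A short proof of the classification of positional\\ trigger strategies equilibria in SCAR}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Konstantinidis and Kehagias determined which SCAR games $\Gamma_N(G|s_0,\gamma,\eps)$, with $N\ge3$ players on a finite connected graph, have a trigger strategies Nash equilibrium that is positional in their sense. We give a short proof of the whole classification. It rests on one criterion: such an equilibrium exists iff, at every reachable state, the payoffs that the players can individually guarantee add up to zero.
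\end{abstract}

\section{Introduction}

\emph{Selfish cops and adversarial robber} (SCAR) is a version of the cops and robber (CR) game \cite{NW,AF} in which the cops are separate players who compete for the reward. It is due to Konstantinidis and Kehagias \cite{KK1}, who showed that it has a Nash equilibrium in \emph{trigger strategies} \cite{TR}. In \cite[Table 1]{KK2} they listed all cases with $N\ge3$ players in which this equilibrium can be \emph{positional} (Condition \ref{cond} below). Their proof, the only one we know of, takes eleven propositions, four lemmas and three corollaries. It sorts graphs by cop number and state cop number, and compares the optimal strategies of $N$ auxiliary games class by class.

Here we prove the same classification from the \emph{values} of the auxiliary games. A positional profile exists iff these values sum to zero at every reachable state, that is, iff every subgame is \emph{inessential} in the sense of von Neumann and Morgenstern \cite{vNM}. Hence, to prove existence, it is enough to describe one strategy for the robber and one for a single cop. The coalitions' optimal replies need not be found, and the subdivision by cop numbers is not needed. Several ingredients are adapted from \cite{KK2}: the computation on the two-vertex path, the test positions in Propositions \ref{pass} and \ref{nec}, and the relocation of cops in Lemma \ref{safe}. No result of that paper is assumed.

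\section{Preliminaries}

Throughout, $G=(V,E)$ is a finite, simple, connected graph with $|V|\ge2$, and $N\ge3$, $\gamma\in(0,1)$, $\eps\in[0,\frac1{N-1}]$. A \emph{leaf} is a vertex of degree one, and $\mathcal P_2$ is the path on two vertices.

The players of $\Gamma_N(G|s_0,\gamma,\eps)$ are the cops $C_1,\dots,C_{N-1}$ and the robber $R$, who is player $N$. They move one at a time, in this cyclic order. A move is a step along an edge or a \emph{pass}, and the $t$-th move is made at \emph{time} $t$. A \emph{state} records all locations and whose turn it is. We write $S^n$ for the set of states with player $n$ to move, and $S_{nc}$ for the set of \emph{noncapture} states, where no cop is on $R$'s vertex.

Play starts at $s_0\in S_{nc}$ and ends at the first capture. Suppose this happens at time $t$, with $K$ cops on $R$'s vertex; we say that these cops \emph{take part} in it. Then $R$ receives $-\gamma^t$. If $K\le N-2$, each cop taking part receives $\frac{1-\eps}{K}\gamma^t$ and each other cop $\frac{\eps}{N-1-K}\gamma^t$. If $K=N-1$, each cop receives $\frac{1}{N-1}\gamma^t$. An endless play pays nothing. Thus \emph{the payoffs of every play sum to zero}. Note that $K=1$ whenever the last move is a cop's.

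A noncapture state is \emph{reachable} if it occurs in some play from $s_0$. Since passing is allowed, in proving reachability we may move the players in any order, give the turn to anyone, and undo any noncapturing move.

In the zero-sum \emph{auxiliary game} $\Gamma_N^m$, player $m$ maximizes his payoff and all the others jointly minimize it. Let $v_m(s)$ be its value when play starts at $s$. At a capture state this is the payoff above with $t=0$. We use the standard theorem on finite discounted zero-sum games \cite{Sh,FV}: given its values at capture states, $v_m$ is the unique solution of
\begin{equation}\label{bell}
v_m(s)=\begin{cases}
\gamma\max_{s\to s'}v_m(s') & \text{if } s\in S_{nc}\cap S^m,\\
\gamma\min_{s\to s'}v_m(s') & \text{if } s\in S_{nc}\setminus S^m,
\end{cases}
\end{equation}
where $s\to s'$ ranges over the legal moves. Moreover, a choice of one move per state is optimal for both sides, from every starting state, iff each chosen move attains the extremum in (\ref{bell}). We call such moves \emph{$m$-optimal}, and \emph{CR-optimal} when $m=N$.

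We have $v_N(s)=-\gamma^{\T(s)}$, where $\T(s)$ is the least time within which the cops together can force a capture; if they cannot, $\T(s)=\infty$ and $\gamma^\infty=0$. A CR-optimal robber never steps onto a cop, because passing is better. So if $s\in S_{nc}$ and $\T(s)<\infty$, every CR-optimal play from $s$ ends at time $\T(s)$ with a capture by the cop who moves at that time. We denote him by $\Ch(s)$. Whether or not $\T(s)$ is finite, \emph{all CR-optimal plays from $s$ have the same payoffs}.

A \emph{trigger profile} is given by $\phi_1,\dots,\phi_N$, where $\phi_m$ chooses an $m$-optimal move at every noncapture state. Player $n$ follows $\phi_n$ until another player $m$ departs from $\phi_m$, and follows $\phi_m$ from then on. Positionality is defined as in \cite[Condition 2.1]{KK2}.

\begin{condition}\label{cond}
A trigger profile is \emph{positional} iff every $\phi_m$ chooses a CR-optimal move at every reachable state.
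\end{condition}

Call a noncapture state \emph{one-sided} if $G$ is a path and all cops lie on the same side of $R$. This property persists until capture. Call a vertex $u$ \emph{safe} if $\T(s)=\infty$ for every $s\in S_{nc}\cap S^N$ with $R$ on $u$. A leaf is never safe. Let
\[
\mathcal H(N):=\{G:\ |V|\ge3 \text{ and every non-leaf of $G$ is safe}\}.
\]
In the Appendix we check that the classes $\mathcal G_2(N)$ and $\mathcal G_3(N)$ of \cite{KK2} consist of the members of $\mathcal H(N)$ without and with leaves, respectively. The classification therefore reads as follows.

\begin{theorem}[Konstantinidis and Kehagias \cite{KK2}]\label{main}
Under the standing assumptions above, $\Gamma_N(G|s_0,\gamma,\eps)$ has a positional trigger profile iff at least one of the following holds:
\begin{enumerate}
\item[(a)] $G=\mathcal P_2$, $N=3$ and $\sqrt{\frac{\eps}{1-\eps}}\le\gamma\le\frac1{2-2\eps}$;
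\item[(b)] $\eps=0$, $s_0$ is one-sided and $\gamma\le\frac1{N-1}$;
\item[(c)] $\eps=0$ and $G\in\mathcal H(N)$ has no leaf;
\item[(d)] $\eps=0$, $G\in\mathcal H(N)$ has a leaf and $\gamma\le\frac1{N-1}$.
\end{enumerate}
\end{theorem}

\section{Analysis}

Section \ref{s1} gives the criterion. Section \ref{s2} proves the theorem for $\eps>0$, and Section \ref{s3} for $\eps=0$.

\subsection{A criterion for positionality}\label{s1}

Starting from $s$, let each player $m$ play optimally for $\Gamma_N^m$. He receives at least $v_m(s)$, and the payoffs sum to zero. Hence $\sum_{m=1}^Nv_m(s)\le0$, that is,
\begin{equation}\label{sum}
v_1(s)+\dots+v_{N-1}(s)\le\gamma^{\T(s)}.
\end{equation}
The terms on the left are nonnegative. Call $s$ \emph{tight} if equality holds. Capture states are tight, and so are states with $\T(s)=\infty$.

\begin{lemma}\label{crit}
A positional trigger profile exists iff every reachable state is tight.
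\end{lemma}

\begin{proof}
Take a positional profile and a reachable $s$. The play generated by $\phi_m$ from $s$ is CR-optimal and pays $v_m(s)$ to player $m$. These $N$ plays have the same payoff vector, so $\sum_m v_m(s)=0$.

Conversely, let all reachable states be tight. At each reachable $s\in S^n$ choose an $n$-optimal move $s\to s'$. By (\ref{bell}),
\[
v_m(s)\le\gamma v_m(s')\qquad(m=1,\dots,N).
\]
Both sides sum to zero over $m$, so all these inequalities are equalities. The move is thus $m$-optimal for every $m$, and we use it in every $\phi_m$.
\end{proof}

In the profile just built, $\phi_1,\dots,\phi_N$ agree on all reachable states. So Theorem \ref{main} is unchanged if this stronger property is taken as the definition of positionality.

\subsection{Case $\eps>0$}\label{s2}

The two propositions below settle this case. Their proofs also apply to $\eps=0$, which we therefore allow.

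\begin{proposition}\label{p2}
Let $G=\mathcal P_2$ and $N=3$. A positional trigger profile exists iff $\sqrt{\frac{\eps}{1-\eps}}\le\gamma\le\frac1{2-2\eps}$, and it is then unique on the reachable states.
\end{proposition}

\begin{proof}
Every step captures, so there are three reachable states, one for each mover. Each has two moves, of which exactly one is CR-optimal: the cops capture and the robber passes. With CR-optimal play afterwards, the two moves pay $(C_1,C_2)$ as follows.
\[
\begin{array}{c|c|c}
\text{mover} & \text{CR-optimal move} & \text{other move}\\ \hline
C_1 & \gamma\,(1-\eps,\ \eps) & \gamma^2(\eps,\ 1-\eps)\\
C_2 & \gamma\,(\eps,\ 1-\eps) & \gamma^3(1-\eps,\ \eps)\\
R & \gamma^2(1-\eps,\ \eps) & \gamma\,(1/2,\ 1/2)
\end{array}
\]
A positional profile exists iff the middle column solves (\ref{bell}) for $m=1,2$. This means that the other move never helps a cop who makes it and never hurts a cop who does not. The first requirement holds because $\eps\le\frac12$. The second reads
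\[
\eps\le\gamma(1-\eps),\qquad \eps\le\gamma^2(1-\eps),\qquad \gamma(1-\eps)\le\tfrac12,\qquad \gamma\eps\le\tfrac12 .
\]
The two middle inequalities are the stated ones, and they imply the other two.
\end{proof}

\begin{proposition}\label{pass}
Let $(G,N)\ne(\mathcal P_2,3)$. If $\eps>0$, every trigger profile is nonpositional. If $\eps=0$, at least one is.
\end{proposition}

\begin{proof}
Let $R$ wait while every cop walks to a neighbor of his vertex. If $N\ge4$, give the turn to $C_1$ and put $j=3$. If $N=3$, we first arrange that $C_2$ is adjacent to $R$ and not on $C_1$'s vertex. Should the cops share a vertex, then, as $|V|\ge3$, either $C_1$ can step to a third vertex, or $R$ can do so with $C_2$ following him. Now give the turn to $C_2$ and put $j=1$.

In either case the only CR-optimal move is to capture, which pays $C_j$ the amount $\gamma\frac{\eps}{N-2}$. If the mover passes instead, the next player ($C_2$ or $R$, respectively) can produce a capture with $K=1$ in which $C_j$ takes no part. This pays $C_j$ only $\gamma^2\frac{\eps}{N-2}$. So for $\eps>0$ capturing is not $j$-optimal. For $\eps=0$ passing is $j$-optimal and may be used in $\phi_j$.
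\end{proof}

\subsection{Case $\eps=0$}\label{s3}

Throughout this section $\eps=0$, so a cop is paid only for a capture in which he takes part.

\subsubsection{Necessity}

A \emph{fork} is a state in $S_{nc}\cap S^N$ in which cops occupy at least two neighbors of $R$'s vertex. Whichever cop $C_m$ we consider, $R$ can then step onto an occupied vertex other than $C_m$'s. Hence
\begin{equation}\label{fork}
v_1(s)=\dots=v_{N-1}(s)=0\quad\text{at every fork } s.
\end{equation}

We first determine what is reachable. Stepping aside at a vertex of degree at least three is a familiar device in pebble motion problems; see \cite{KMS}.

\begin{lemma}\label{reach}
If $s_0$ is not one-sided, some fork is reachable. If $G$ is neither a path nor a star, every noncapture state is reachable.
\end{lemma}

\begin{proof}
On a path, cops on both sides of $R$ form a fork by walking up to him. So let $G$ not be a path, and fix a vertex $b$ of maximum degree. Either $\deg b\ge3$ or $G$ is a cycle. We use two maneuvers, neither of which causes a capture.

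\emph{Shift.} Let $R$ be on $u$, let $y$ be a non-leaf neighbor of $u$, and let $y'\ne u$ be a neighbor of $y$. All cops walk to neighbors of $u$. Those on $y$ step to $y'$, then $R$ steps to $y$, and then the other cops step to $u$. Now $R$ is on $y$, and all cops are on at most two of its neighbors.

\emph{Transfer.} Let $R$ be on $b$, and let all cops lie in $\{p,q\}$, where $p,q$ are neighbors of $b$. Then any of them can be moved from $p$ to $q$. On a cycle they go round the other way. Otherwise $R$ steps to a third neighbor of $b$, lets them cross $b$, and returns.

Shifts along a shortest path bring $R$ to $b$, and the cops can then walk up to him. If they all stand on one vertex, transfer one of them. This gives a fork.

If $G$ is not a star, then $b$ has a non-leaf neighbor. So from any noncapture state a \emph{nonempty} sequence of shifts brings $R$ to $b$: if he starts there, he leaves and comes back. At most two transfers then gather the cops on a prescribed neighbor of $b$. Thus all noncapture states lead to one common state and, by undoing moves, to each other.
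\end{proof}

\begin{remark}
The second assertion appears without proof in \cite[Remark 3.7]{KK2}, for all graphs other than paths. Stars must be excluded: if cops occupy all the leaves, every step is a capture. This does not affect the classification.
\end{remark}

\begin{lemma}\label{safe}
Suppose that at every $s\in S_{nc}$ with $\T(s)<\infty$ some cop $C_m$ has $v_m(s)>0$. Then every non-leaf is safe.
\end{lemma}

\begin{proof}
Otherwise there is a state $s\in S_{nc}\cap S^N$, with $R$ on a non-leaf $u$, from which some cop $C_m$ can force a capture in which he takes part. In particular he can do so while the other cops always pass, and hence also when they are removed from the graph.

In this one-cop game let $C_m$ follow his winning strategy while $R$ keeps passing. At some turn of $R$, the cop stands on a neighbor $z$ of $u$, and from this position he still wins. Now put all other cops on a neighbor of $u$ different from $z$. The result is a fork. It has $\T<\infty$, since extra cops can only make the capture come sooner. By (\ref{fork}), this contradicts the hypothesis.
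\end{proof}

\begin{proposition}\label{nec}
Let every reachable state be tight. Then $s_0$ is one-sided or $G\in\mathcal H(N)$. Moreover, if $G$ has a leaf, then $\gamma\le\frac1{N-1}$.
\end{proposition}

\begin{proof}
If $s_0$ is not one-sided, some fork is reachable. It is tight, so it has $\T=\infty$ by (\ref{fork}). On a path or a star a cop always catches $R$ by walking towards him, so $G$ is neither. Hence all noncapture states are reachable, and therefore tight. Lemma \ref{safe} gives $G\in\mathcal H(N)$.

Suppose $G$ has a leaf. Whether or not $s_0$ is one-sided, we can reach a state $s\in S^N$ with $R$ on a leaf and all cops on its neighbor. Here $\T(s)=2$. Since $R$ may pass and $C_1$ capture, $v_m(s)=0$ for $2\le m\le N-1$. Since $R$ may step onto all the cops, $v_1(s)\le\frac{\gamma}{N-1}$. Tightness yields $\gamma^2\le\frac{\gamma}{N-1}$.
\end{proof}

\subsubsection{Sufficiency}

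\begin{proposition}\label{suf}
Let $s\in S_{nc}$, and let $s$ be one-sided or $G\in\mathcal H(N)$. If $G$ has a leaf, assume $\gamma\le\frac1{N-1}$. Then $s$ is tight. If $\T(s)<\infty$, the cop $\Ch(s)$ has value $\gamma^{\T(s)}$ and all other cops have value $0$.
\end{proposition}

\begin{proof}
We may assume $\T(s)<\infty$. It suffices to find a cop $C_m$ and a time $a$ at which he moves such that
\begin{equation}\label{goal}
\T(s)\ge a\qquad\text{and}\qquad v_m(s)\ge\gamma^a .
\end{equation}
Indeed, (\ref{sum}) then gives $\gamma^a\le v_m(s)\le\sum_{i<N}v_i(s)\le\gamma^{\T(s)}\le\gamma^a$, and all assertions follow.

If some cop adjacent to $R$ moves before $R$ does, the first such cop and the time of his move satisfy (\ref{goal}). So assume that $R$ cannot be caught before his first turn.

If $G\in\mathcal H(N)$, it follows from $\T(s)<\infty$ that $R$'s vertex is not safe, so it is a leaf $\ell$. If $s$ is one-sided, let $\ell$ be the end of the path that lies away from the cops. In both cases $R$ can reach $\ell$ uncaught and wait there. Let $a$ be the earliest time at which a cop could walk to $\ell$, disregarding the robber, and let $C_m$ be that cop. Then $\T(s)\ge a$.

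Let $C_m$ walk to $\ell$ along a shortest path. We claim the following, however the others move.
\begin{enumerate}
\item[(i)] \emph{No cop is ever nearer to $\ell$ than $C_m$.} Such a cop would need fewer further moves than $C_m$. As turns are cyclic, he could arrive before time $a$.

\item[(ii)] \emph{$R$ is strictly nearer to $\ell$ than $C_m$ until the two meet.} On a path this holds because they cannot cross. For $G\in\mathcal H(N)$, let $y$ be the neighbor of $\ell$. It is not a leaf, so it is safe. Some cop is able to be on $y$ before $R$'s second turn, for otherwise $R$ would escape by stepping to $y$. By (i), $C_m$ has reached $y$ before that turn. Until $C_m$ is on $y$, the robber can therefore only be on $\ell$ or $y$. Afterwards he cannot leave $\ell$ without meeting $C_m$.
\end{enumerate}
By (ii) a capture occurs by time $a$, and by (i) and (ii) $C_m$ takes part in it. If it occurs at time $a$, it is made by his own move and pays him $\gamma^a$. If it occurs earlier, it pays him at least $\frac{\gamma^{a-1}}{N-1}\ge\gamma^a$. This proves (\ref{goal}).
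\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
For $\eps>0$ apply Propositions \ref{p2} and \ref{pass}. For $\eps=0$, case (a) is contained in (b). By Propositions \ref{nec} and \ref{suf}, all reachable states are tight iff (b), (c) or (d) holds. Now apply Lemma \ref{crit}.
\end{proof}

\section{Conclusion}

A positional trigger profile exists exactly when, at every reachable state, the cops' individual guarantees add up to the robber's unavoidable loss. Table \ref{tab} lists the resulting cases in the notation of \cite{KK2}. The threshold $\frac1{N-1}$ has the same origin in both rows where it appears. It says that a cop likes a reward shared among all $N-1$ cops at least as much as the whole reward one turn later.

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{|l|l|l|l|l|}\hline
$\eps$ & $G$ & $N$ & $s_0\in S_{nc}$ & $\gamma\in(0,1)$\\ \hline
$\eps>0$ & $\mathcal P_2$ & $N=3$ & any & $\sqrt{\eps/(1-\eps)}\le\gamma\le1/(2-2\eps)$\\ \hline
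$\eps=0$ & a path & $N\ge3$ & one-sided & $\gamma\le1/(N-1)$\\ \hline
$\eps=0$ & in $\mathcal G_2(N)$ & $N\ge3$ & any & any\\ \hline
$\eps=0$ & in $\mathcal G_3(N)$ & $N\ge3$ & any & $\gamma\le1/(N-1)$\\ \hline
\end{tabular}
\caption{The games that have a positional trigger profile.}\label{tab}
\end{table}

\appendix
\section{Appendix}

It remains to match $\mathcal H(N)$ with the classes of \cite{KK2}. For $s\in S_{nc}$, the \emph{state cop number} $c(G|s)$ is the least size of a set of cops who can ensure that some capture occurs from $s$, however the remaining players move. It is $\infty$ if there is no such set. Thus $c(G|s)=\infty$ iff $\T(s)=\infty$.

Among the graphs that have a state with $c(G|s)=\infty$, the class $\mathcal G_2(N)$ consists of those with $c(G|s)=\infty$ for all $s\in S_{nc}\cap S^N$. The class $\mathcal G_3(N)$ consists of those satisfying the following three conditions.
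\begin{enumerate}
\item[(G1)] $c(G|s)\in\{1,\infty\}$ for all $s\in S_{nc}$.
\item[(G2)] $c(G|s)=1$ for some $s\in S_{nc}\cap S^N$.
\item[(G3)] Whenever $c(G|s)=1$, the cop $\Ch(s)$, playing CR-optimally, takes part in a capture however the others move.
\end{enumerate}

\begin{proposition}
$\mathcal G_2(N)$ is the set of graphs in $\mathcal H(N)$ with no leaf, and $\mathcal G_3(N)$ is the set of those with a leaf.
\end{proposition}

\begin{proof}
Membership in $\mathcal G_2(N)$ means that every vertex is safe. Since leaves are never safe, the first claim follows. None of the classes depends on $\gamma$ or $\eps$, so for the second claim we take $\eps=0$ and $\gamma=\frac1{N-1}$.

Let $G\in\mathcal G_3(N)$. Some state has $\T=\infty$, so $|V|\ge3$. By (G1) and (G3), Lemma \ref{safe} applies, and $G\in\mathcal H(N)$. By (G2) some vertex is not safe, and it must be a leaf.

Conversely, let $G\in\mathcal H(N)$ have a leaf. In $S_{nc}\cap S^N$, a non-leaf provides a state with $\T=\infty$ and a leaf provides one with $\T<\infty$. So (G1)--(G3) all follow if we prove the conclusion of (G3) for every $s\in S_{nc}$ with $\T(s)<\infty$.

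Let $C_m=\Ch(s)$ play CR-optimally. By Proposition \ref{suf}, $v_m(s)>0$, and at any noncapture state with $v_m>0$ we have $\Ch=C_m$ and $v_m=\gamma^{\T}$. At such a state, a move of $C_m$ lowers $\T$ by one and either captures or preserves $\Ch$, so it multiplies $v_m$ by $1/\gamma$. By (\ref{bell}), any other player's move multiplies $v_m$ by at least $1/\gamma$. Since $v_m\le1$, the play must end. It ends with $v_m>0$, so $C_m$ takes part in the capture.
\end{proof}

\end{document}
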